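\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{Model-Free Tracking Control with Global Prescribed-Time Prescribed Performance for Nonlinear Systems with Dominated Nontriangular Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One switching controller is shown to achieve global prescribed-time prescribed performance, with bounded state and input, for a class of unknown single-input systems that need be neither triangular nor affine. The state is measured exactly, the reference is bounded and Lipschitz, and the vector field is locally bounded uniformly in time. The only structural requirement is a dominance condition: suitable values of the next state, or of the input, drive each state in either direction arbitrarily fast, both absolutely and relative to the preceding states. The controller is a cascade of relays with two counters each. It uses no bound on the nonlinearities or disturbances, no control direction and no derivative. For strict-feedback systems, every equation may consequently be perturbed by all later states and by the input, with any unknown sublinear growth. This threshold is exact, since a linear coupling with an arbitrarily small coefficient can make every trajectory unbounded. The class even contains plants that have no equilibrium for any constant input.
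\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{eeping} a tracking error inside an envelope chosen by the user, without an accurate model of the plant, is the common aim of funnel control \cite{IRS02} and prescribed performance control \cite{BR08}; see \cite{BIR25} for a survey. The requirement is called \emph{global} if the envelope admits every initial state. It is of \emph{prescribed-time} type if the envelope reaches its final width at a time fixed in advance.

Mao, Wu, Liu, Xu and L\"u \cite[Theorems 1 and 2]{Mao22} address both requirements for strict-feedback systems with bounded mismatched disturbances. Their controllers use the signs of the control coefficients, upper and lower bounds on these coefficients, generalized Lipschitz bounds on the nonlinearities, and the derivative of the reference.

Much of this prior knowledge is known to be dispensable. An approximation-free law for unknown pure-feedback systems was given in \cite{BR14}. Unknown control directions were treated in \cite{ZY19}, and together with global performance in \cite{ZSCC22,ZWD22}. For systems in input-output form, a high-gain property replaces affine dependence on the input in \cite{BIR21}. Recent work adds asymptotic convergence \cite{Gol26,Gke26} or avoids output derivatives \cite{SB26}.

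These results rest on a triangular structure or a normal form. Even in \cite{Gol26}, where the uncertainty in the $i$th equation may depend on the whole state, its bound involves only the first $i$ measured states and a stable unmodeled state. Fuzzy designs for nonstrict-feedback systems \cite{TLS16,LLJZ19} admit dependence on later states, but their conclusions are semiglobal. The design in \cite{Cai17} handles certain nontriangular uncertainties without prescribing an error envelope. Three obstacles stand in the way of a global, model-free result with unbounded nontriangular couplings.
\begin{itemize}
\item[(A1)] A larger gain in a later step enlarges the uncertainty in an earlier step, so the usual recursive argument becomes circular.
\item[(A2)] A coupling with an arbitrarily small growth exponent can remove every equilibrium of the plant. Memoryless barrier laws then fail, as shown in Section~\ref{sec4}.
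\item[(A3)] When the growth rates are unknown, no relation between the gains of different steps is available in advance.
\end{itemize}

This paper overcomes these obstacles by applying each virtual control in short, tall pulses. Its contributions are the following.
\begin{itemize}
\item[1)] The control objective of \cite{Mao22} is achieved for general nonaffine, nontriangular systems under a dominance condition (Theorem~\ref{th1}). The controller needs exact state measurement, but it depends only on the system order and the performance function. Every plant admitted in \cite{Mao22} is covered.
\item[2)] For strict-feedback systems and their odd-power versions, the admissible growth of the couplings is characterized exactly (Theorem~\ref{th2}). In the affine case, a nondecreasing growth bound $\rho$ is admissible if and only if $\liminf_{s\to\infty}\rho(s)/s=0$. The controller does not need to know $\rho$.
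\item[3)] The error uses at most three quarters of the envelope for every admissible plant, the adaptation stops after finitely many updates, and the switching rate is bounded. The input can also be given any finite degree of smoothness (Corollary~\ref{cor1}).
\end{itemize}
To the author's knowledge, global prescribed performance under such couplings has not been obtained before.

Several ingredients are borrowed. The error weight that vanishes initially is from \cite{IRS02}. A cascade of switching blocks appears in the bang-bang funnel controller \cite{LT13}. Searching a list of gains goes back to \cite{Mar85}, and switching to meet transient specifications to \cite{MD91}. The use of large controls over short times to isolate a dominant direction is classical in controllability theory \cite{JK85}. The proof proceeds from the first equation to the last, as in \cite{BR14}. The new element is the pair of tests in Section~\ref{sec3b}, which limit the measured side effects of each block even while its amplitude is still wrong.

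Section~\ref{sec2} describes the system class. Section~\ref{sec3} contains the controller and the proofs, Section~\ref{sec4} gives two examples, and Section~\ref{sec5} concludes.

\emph{Notation:} $\|\cdot\|$ is the maximum norm and $|I|$ is the length of an interval $I$. For a vector $v$, write $\bar v_i=(v_1,\dots,v_i)^\top$, with $\|\bar v_0\|=0$.

\section{Preliminaries and Problem Formulation}
\label{sec2}
\subsection{System Descriptions}
The plant is
\begin{align}
\label{sys}
\dot x_i=F_i(t,x,u),\quad 1\le i\le n,\qquad y=x_1,
\end{align}
with state $x\in\mathbb R^n$ and input $u\in\mathbb R$. Throughout, $x_{n+1}$ stands for $u$. The unknown map $F=(F_1,\dots,F_n)^\top$ is measurable in $t$ and continuous in $(x,u)$. Disturbances enter through its dependence on $t$.

An important special case is
\begin{align}
\label{sf}
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}^{q_i}+\omega_i(t,x,u).
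\end{align}
Here $f_i$ and $g_i$ are continuous, $g_i$ has no zeros, $q_i$ is an odd positive integer, and $\omega_i$ is measurable in $t$ and continuous in $(x,u)$. The plants of \cite{Mao22} have this form with $q_i=1$ and bounded $\omega_i=\omega_i(t)$.

\subsection{Assumptions}
\begin{assumption}
\label{as1}
The reference $y_r$ is bounded and globally Lipschitz. The controller reads $y_r(t)$ and $x(t)$ exactly.
\end{assumption}

\begin{assumption}
\label{as2}
For every $K>0$, $F$ is bounded on the set where $t\ge0$ and $\|(x,u)\|\le K$.
\end{assumption}

\begin{assumption}[Dominance]
\label{as3}
For every $j\in\{1,\dots,n\}$, $K\ge1$ and $d\in\{-1,1\}$, there is a number $w=w(j,K,d)$ such that
\begin{align}
\label{dom}
dF_j(t,x,u)\ge K\big(1+\|\bar F_{j-1}(t,x,u)\|\big)
\end{align}
for all $t\ge0$ and all $(x,u)$ with
\begin{align}
\label{box}
\begin{gathered}
\|\bar x_j\|\le K,\qquad |x_{j+1}-w|\le1,\\
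|x_m|\le1\quad(j+1<m\le n+1).
\end{gathered}
\end{align}
\end{assumption}

Neither the bounds in Assumptions~\ref{as1} and \ref{as2} nor the numbers $w$ are known to the controller.

\begin{remark}
Suppose that \eqref{sys} is triangular, so that $F_i$ depends only on $t$ and $\bar x_{i+1}$. Then $\bar F_{j-1}$ is bounded on \eqref{box} independently of $w$. Assumption~\ref{as3} then only asks that $x_{j+1}$ can make $F_j$ arbitrarily large with either sign, in the spirit of the high-gain property of \cite{BIR21}. This holds for the plants of \cite{Mao22}. It also holds for pure-feedback systems that satisfy Assumption~\ref{as2} and have $|\partial F_j/\partial x_{j+1}|$ bounded away from zero.
\end{remark}

\section{Main Results}
\label{sec3}
The performance requirement is stated first, followed by the controller and its analysis.

\subsection{Prescribed Performance Functions}
\begin{definition}
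Let $T>0$ and $c\in(0,\pi/2)$. A \emph{performance function} is a nonincreasing Lipschitz function $\eta$ on $[0,\infty)$ with $\eta(0)=\pi/2$, $\eta(t)<\pi/2$ for $t>0$, and $\eta(t)=c$ for $t\ge T$.
\end{definition}

The function in \cite[Eq.~(2)]{Mao22} is an example. Put
\begin{align*}
e=y-y_r,\qquad \varphi=\cot\eta,\qquad z_1=\varphi e.
\end{align*}
The weight $\varphi$ is bounded, Lipschitz and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. In particular, $z_1(0)=0$ for every initial state. The goal is the one posed in \cite{Mao22}.

\begin{objective}
\label{obj}
For every $x(0)$, ensure that
\begin{itemize}
\item[(i)] $|e(t)|<\tan\eta(t)$ for $t>0$, and hence $|e(t)|<\tan c$ for $t\ge T$;
\item[(ii)] the closed-loop signals are bounded on $[0,\infty)$, uniformly over bounded sets of initial states.
\end{itemize}
\end{objective}

\subsection{Control Schemes}
\label{sec3b}
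To see the idea, take \eqref{sf} with $q_j=1$. Holding $x_{j+1}$ at a large value $A$ moves $x_j$ by one unit in a time of order $1/A$. During that time, a coupling of size $\rho(A)$ moves the earlier states by an amount of order $\rho(A)/A$. The controller searches for amplitudes at which this ratio is small enough.

Define, for integers $m\ge1$,
\begin{align}
\label{const}
\delta=\frac1{4n},\qquad \varepsilon_m=\frac{\delta}{m(m+1)},\qquad G_m=\frac{3m}{\varepsilon_m}.
\end{align}
Then $\sum_m\varepsilon_m=\delta$ and $G_m$ is increasing. Fix a table of amplitudes $(A_l(1),A_l(-1))$, $l\ge1$, with entries in $\mathbb Z^2$, in which every element of $\mathbb Z^2$ occurs infinitely often. Set $A_l(0)=0$.

The controller has $n$ blocks. Block $j$ stores a mode $d_j\in\{-1,0,1\}$ and two counters $k_j$ and $l_j$. Just before $t=0$ they are $d_j=0$ and $k_j=l_j=1$. The design has three steps.

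\emph{Step 1 (relays):} Let $\xi_1=z_1$, $\xi_j=x_j$ for $j\ge2$, and $\alpha_0=0$. The errors, virtual controls and actual control are
\begin{align}
\label{ctrl}
z_j=\xi_j-\alpha_{j-1},\qquad \alpha_j=A_{l_j}(d_j),\qquad u=\alpha_n.
\end{align}
With $d_j^-=d_j(t^-)$, the mode at time $t$ is
\begin{align}
\label{relay}
d_j=
\begin{cases}
-\sign z_j,&|z_j|\ge\frac12,\\
d_j^-,&|z_j|<\frac12\text{ and }d_j^-z_j<0,\\
0,&\text{otherwise}.
\end{cases}
\end{align}
Thus a block switches on when its error reaches $\pm\frac12$, and off when the error returns to zero. At all times,
\begin{align}
\label{inv}
d_j=0\Rightarrow|z_j|<\tfrac12,\qquad d_j\ne0\Rightarrow d_jz_j<0.
\end{align}

\emph{Step 2 (progress and side effects):} Let $\nu(t)$ be the largest $j$ with $d_j(t)\neq0$, and let $\nu(t)=0$ if there is none. By \eqref{ctrl} and \eqref{inv}, if $j\ge1$ and $\nu\le j$, then
\begin{align}
\label{idle}
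\begin{gathered}
|x_{j+1}-\alpha_j|\le\tfrac12,\\
|x_m|\le\tfrac12\quad(j+1<m\le n+1).
\end{gathered}
\end{align}
If $\nu<j$, then in addition $\alpha_j=0$.

All motion at time $t$ is attributed to block $\nu(t)$. The quantities that block $j$ should leave nearly unchanged are
\begin{align*}
p_1=t,\qquad p_j=(t,z_1,x_1,\dots,x_{j-1})^\top\quad(j\ge2).
\end{align*}
The progress and the side effect of block $j$ on an interval $I$ are
\begin{align}
\label{PY}
P_j(I)=\int_{I\cap\{\nu=j\}}\!\!d_j\dot\xi_j\,dt,\quad
Y_j(I)=\int_{I\cap\{\nu=j\}}\!\!\dot p_j\,dt.
\end{align}
Both are additive in $I$. They are finite sums of increments of measured signals, so computing them requires no differentiation.

\emph{Step 3 (update laws):} Let $t_j^k$ and $t_j^l$ be the times at which $k_j$ and $l_j$ last changed, both initially $0$. Define the monitors
\begin{align}
b_j(t)&=\max_{t_j^k\le s\le t}\big\{P_j([s,t])-k_j\,(t-s)\big\},\label{b}\\
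r_j(t)&=\max_{t_j^l\le s\le t}\big\{G_{k_j}\|Y_j([s,t])\|-P_j([s,t])\big\}.\label{r}
\end{align}
The counters follow two rules.
\begin{itemize}
\item[(R1)] When $b_j$ reaches $k_j$, both $k_j$ and $l_j$ increase by one.
\item[(R2)] When $r_j$ reaches $\varepsilon_{l_j}$ and (R1) does not apply, $l_j$ increases by one.
\end{itemize}
At each instant the counters are updated first. Then \eqref{ctrl} and \eqref{relay} are evaluated in the order $j=1,\dots,n$.

A \emph{solution} on $[0,t^*)$ consists of a locally absolutely continuous $x$ and right-continuous modes and counters. The latter change finitely often on compact subintervals and obey the rules above, and \eqref{sys} holds almost everywhere.

After an update, the strict inequalities \eqref{inv}, $b_j<k_j$ and $r_j<\varepsilon_{l_j}$ hold. With modes and counters frozen, Carath\'eodory's theorem gives a local solution of \eqref{sys}, along which $z_j$, $b_j$ and $r_j$ are continuous. The strict inequalities therefore persist for a positive time, during which the rules change nothing. Hence a solution exists, and every solution extends to a maximal one. Uniqueness is not needed.

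\subsection{Stability Analysis}
The following estimates are enforced by the rules alone. They hold whether or not the current amplitudes are adequate, and this is what resolves (A1).

\begin{lemma}
\label{lem1}
Consider a solution on $[0,t^*)$, an index $j$, and an interval $I=[s,t]\subset[0,t^*)$.
\begin{itemize}
\item[(i)] $P_j(I)\ge-\delta$. If $|I|\le1$, then $\|Y_j(I)\|\le\delta$.
\item[(ii)] If $d_j\equiv d\ne0$ on $(s,t)$, then
\begin{align*}
\big|d\,(\xi_j(t)-\xi_j(s))-P_j(I)\big|\le(n-1)\delta.
\end{align*}
\item[(iii)] If $|\xi_j(0)|\le B$ and $|\alpha_{j-1}|\le B$ on $[0,t^*)$, then $|\xi_j|\le B+\frac34$ on $[0,t^*)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Suppose that $l_j\equiv l$ in the interior of an interval $I'$. Then $k_j$ has a constant value $k$ there, and (R2) gives
\begin{align}
\label{ratio}
G_k\|Y_j(I')\|\le P_j(I')+\varepsilon_l.
\end{align}
Split $I$ at the changes of $l_j$. Different pieces have different values of $l$, so summing \eqref{ratio} yields $P_j(I)\ge-\delta$.

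Now let $|I|\le1$, and let $I_k$ be the part of $I$ on which $k_j=k$. Rule (R1) gives $P_j(I_k)\le k(1+|I_k|)\le2k$. Summing \eqref{ratio} over the pieces of $I_k$ gives
\begin{align*}
G_k\|Y_j(I_k)\|\le2k+\delta\le3k.
\end{align*}
By \eqref{const}, $\|Y_j(I_k)\|\le\varepsilon_k$. Summation over $k$ proves $\|Y_j(I)\|\le\delta$.

(ii) The first component of $Y_m$ is the time spent with $\nu=m$. By (i), the set $\{\nu\ne0\}$ has measure at most $n\delta=\frac14$ in any unit interval. Since $\nu\ge j$ on $(s,t)$, it follows that $|I|<1$. Moreover,
\begin{align*}
d\,(\xi_j(t)-\xi_j(s))=P_j(I)+d\sum_{m>j}\int_{I\cap\{\nu=m\}}\dot\xi_j.
\end{align*}
For $m>j$, $\xi_j$ is a component of $p_m$. Each integral in the sum is thus at most $\delta$ in absolute value, by (i).

(iii) Suppose that $\xi_j(t)>B+\frac12$, and let $s<t$ be the last time at which $\xi_j=B+\frac12$. On $[s,t]$ one has $z_j\ge\frac12$, so $d_j=-1$. Parts (i) and (ii) give $\xi_j(t)-\xi_j(s)\le n\delta=\frac14$. The lower bound is symmetric.
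\end{IEEEproof}

\begin{theorem}
\label{th1}
Let Assumptions~\ref{as1}--\ref{as3} hold, and apply the controller \eqref{ctrl}, \eqref{relay}, (R1), (R2) to \eqref{sys}. For every $x(0)\in\mathbb R^n$, every maximal solution is defined on $[0,\infty)$ and has the following properties.
\begin{itemize}
\item[(i)] $|e(t)|\le\frac34\tan\eta(t)$ for all $t>0$.
\item[(ii)] The signals $x$, $u$, $z_j$, $\alpha_j$, $k_j$, $l_j$, $b_j$ and $r_j$ are bounded.
\item[(iii)] The number of switchings in an interval of unit length is bounded.
\end{itemize}
For a given controller, the bounds depend only on upper bounds for $\|x(0)\|$, $|y_r|$ and $|\dot y_r|$, on the bounds in Assumption~\ref{as2}, and on the numbers $w(j,K,d)$. In particular, Objective~\ref{obj} is achieved.
\end{theorem}

\begin{IEEEproof}
Take a maximal solution on $[0,t^*)$. All estimates below refer to this interval, and all constants depend only on the data listed in the theorem. Let $X_0\ge\|x(0)\|$ and $R\ge\sup|y_r|$.

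\emph{1) The output.} Lemma~\ref{lem1}(iii) with $j=1$ and $B=0$ gives
\begin{align}
\label{z1}
|z_1|\le\tfrac34.
\end{align}
Let $S_0$ bound $|F_1|$ for $\|(x,u)\|\le X_0+1$. Choose $t_0\in(0,1]$ with
\begin{align*}
S_0t_0\le\tfrac14,\qquad \varphi(t_0)(X_0+1+R)<\tfrac12.
\end{align*}
Suppose that $t\le t_0$ and $|x_1|\le X_0+1$ on $[0,t]$. Then $|z_1|<\frac12$ on $[0,t]$, so $d_1=0$ and $\nu\ne1$ there. Where $\nu=0$, \eqref{idle} gives $|\dot x_1|\le S_0$. Since $x_1$ is a component of $p_m$ for $m\ge2$, Lemma~\ref{lem1}(i) yields
\begin{align*}
|x_1(t)-x_1(0)|\le S_0t_0+(n-1)\delta<\tfrac12.
\end{align*}
By continuity, $|x_1|\le X_0+1$ and $d_1=0$ hold for all $t\le t_0$. For $t\ge t_0$, \eqref{z1} gives $|e|\le1/\varphi(t_0)$. Hence, throughout,
\begin{align*}
|x_1|\le X_1:=X_0+1+R+1/\varphi(t_0).
\end{align*}
Since $\dot z_1=\varphi F_1+\dot\varphi e-\varphi\dot y_r$, there is a constant $\Lambda\ge1$ such that, almost everywhere,
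\begin{align}
\label{dz}
|\dot z_1-\varphi F_1|\le\Lambda,\qquad |\dot z_1|\le\Lambda(1+|F_1|).
\end{align}

The remaining signals are treated by induction on $j$, with the following hypothesis.
\begin{itemize}
\item[(H$_j$)] There are $X_j\ge1$ and an integer $J_j$ such that $\|\bar x_j\|\le X_j$, and $\alpha_{j-1}$ has at most $J_j$ jumps in any interval of length at most one.
\end{itemize}
Hypothesis (H$_1$) holds with $J_1=0$. Assume (H$_j$), and note that $|\xi_j|\le X_j$.

\emph{2) The mode $d_j$ switches at a bounded rate.} Where $\nu<j$, (H$_j$) and \eqref{idle} give $\|(x,u)\|\le X_j$. By Assumption~\ref{as2} and \eqref{dz}, there is an integer $S_j\ge1$ with $|\dot\xi_j|\le S_j$ almost everywhere on $\{\nu<j\}$.

Let $I$ be compact with $|I|\le1$. Remove its endpoints and the jump times of $\alpha_{j-1}$. At most $J_j+1$ open intervals remain, and $\alpha_{j-1}$ is constant on each. In each of them, the changes of $d_j$ alternate between switching off, at $z_j=0$, and switching on, at $|z_j|=\frac12$.

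Suppose that block $j$ switches off at $s$ and next switches on at $t$, within the same open interval. Then $\nu\ne j$ on $(s,t)$. Splitting the increment of $\xi_j$ according to $\nu<j$ and $\nu>j$, and using Lemma~\ref{lem1}(i), gives
\begin{align*}
\tfrac12=|\xi_j(t)-\xi_j(s)|\le S_j(t-s)+(n-1)\delta.
\end{align*}
Thus $t-s\ge1/(4S_j)$, and $I$ contains at most $4S_j$ such pairs. Each open interval contains at most two further changes, and at most $J_j+2$ points were removed. Therefore $d_j$ changes at most
\begin{align*}
N_j:=8S_j+3J_j+4
\end{align*}
times in $I$.

\emph{3) The counter $k_j$ is bounded.} An interval of length at most one splits into at most $N_j+1$ pieces on which $d_j$ is constant. A piece with $d_j=0$ contributes nothing to $P_j$. By Lemma~\ref{lem1}(ii), any other piece contributes at most $2X_j+1$. With $Q_j=\lceil(N_j+1)(2X_j+1)\rceil$, every compact interval $I$ thus satisfies
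\begin{align*}
P_j(I)\le Q_j(1+|I|).
\end{align*}
Rule (R1) applies only if $P_j(I)\ge k_j(1+|I|)$ for some $I$, which requires $k_j\le Q_j$. Hence (R1) is applied at most $Q_j$ times, and $G_{k_j}\le G:=G_{Q_j+1}$.

\emph{4) The counter $l_j$ is bounded.} Set
\begin{align*}
K=\max\{X_j,\ \Lambda G,\ (G+\Lambda)/\varphi(t_0)\}.
\end{align*}
Call an index $l$ \emph{good} if $|A_l(d)-w(j,K,d)|\le\frac12$ for both $d=1$ and $d=-1$. By the choice of the table, infinitely many indices are good.

Suppose that $l_j$ is good and $\nu=j$. By (H$_j$) and \eqref{idle}, the point $(x,u)$ satisfies \eqref{box} with $w=w(j,K,d_j)$. So \eqref{dom} holds with $d=d_j$. For $j\ge2$, this and \eqref{dz} give, almost everywhere,
\begin{align*}
d_j\dot\xi_j\ge\Lambda G\,(1+\|\bar F_{j-1}\|)\ge G\|\dot p_j\|.
\end{align*}
For $j=1$, the condition $\nu=1$ forces $t>t_0$, and therefore
\begin{align*}
d_1\dot\xi_1\ge\varphi(t_0)K-\Lambda\ge G=G|\dot p_1|.
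\end{align*}
Integration shows that $r_j=0$ for as long as $l_j$ keeps a good value. A good value can thus be left only through (R1), which happens at most $Q_j$ times. Since $l_j$ increases in unit steps, it never exceeds the $(Q_j+1)$th good index, denoted by $L_j$.

\emph{5) Completion.} It follows that $|\alpha_j|\le B_j$, where
\begin{align*}
B_j=X_0+\max\{|A_l(d)|:\ l\le L_j,\ d=\pm1\}.
\end{align*}
Also, $\alpha_j$ has at most $J_{j+1}=N_j+L_j$ jumps in any interval of length at most one. If $j<n$, Lemma~\ref{lem1}(iii) gives $|x_{j+1}|\le B_j+1$, and (H$_{j+1}$) follows.

By induction, $x$, $u$, the virtual controls, the errors and the counters are bounded, and (iii) holds on $[0,t^*)$. The monitors satisfy $0\le b_j\le k_j$ and $0\le r_j\le\delta$.

Suppose that $t^*<\infty$. Then only finitely many switchings occur before $t^*$, and $x$ is Lipschitz by Assumption~\ref{as2}. All variables therefore have limits at $t^*$. After the update at $t^*$, the solution continues by the local existence argument of Section~\ref{sec3b}. This contradicts maximality. Hence $t^*=\infty$, and (i) follows from \eqref{z1}.
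\end{IEEEproof}

\begin{remark}
The bound on $k_j$ in part 3 does not involve the amplitudes of block $j$ or of any later block. The ratio $G_{k_j}$ demanded in \eqref{r} therefore stops growing, and the search over $l_j$ faces a fixed target. This is why no growth rate has to be known, which resolves (A3).
\end{remark}

The input in Theorem~\ref{th1} is piecewise constant, but its jumps can be removed.

\begin{corollary}
\label{cor1}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $m\ge1$ be an integer. A controller depending only on $n$, $m$ and $\eta$ achieves Objective~\ref{obj} with an input $u\in C^{m-1}$ such that $u,\dots,u^{(m-1)}$ are bounded and globally Lipschitz.
\end{corollary}

\begin{IEEEproof}
Append the controller states $x_{n+1}=u,\dots,x_{n+m}=u^{(m-1)}$, initially zero, and regard $u^{(m)}$ as the input. The extended system satisfies Assumption~\ref{as2}. For $j\le n$, Assumption~\ref{as3} holds with the same $w$. For $j>n$, one has $F_j=x_{j+1}$, while $\bar F_{j-1}$ depends only on $(t,\bar x_j)$ and is bounded for $\|\bar x_j\|\le K$. Any $w$ with $dw$ large enough then satisfies \eqref{dom}. Theorem~\ref{th1} applies with order $n+m$.
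\end{IEEEproof}

The next theorem determines how far the strict-feedback structure can be relaxed. Fix odd positive integers $q_1,\dots,q_n$ and nondecreasing functions $\rho_1,\dots,\rho_n:[0,\infty)\to[0,\infty)$. Let $\mathcal C$ be the class of all systems \eqref{sf} for which there are continuous functions $\gamma_i$ with
\begin{align}
\label{growth}
|\omega_i(t,x,u)|\le\gamma_i(\bar x_i)\prod_{m=i}^n\big(1+\rho_m(|x_{m+1}|)\big).
\end{align}
The plants of \cite{Mao22} belong to the case $q_j=1$, $\rho_j\equiv0$.

\begin{theorem}
\label{th2}
Under Assumption~\ref{as1}, Objective~\ref{obj} can be achieved for every plant in $\mathcal C$ if and only if
\begin{align}
\label{crit}
\liminf_{s\to\infty}\frac{\rho_j(s)}{s^{q_j}}=0,\qquad j=1,\dots,n.
\end{align}
More precisely:
\begin{itemize}
\item[(i)] If \eqref{crit} holds, the controller of Theorem~\ref{th1} works for all of $\mathcal C$.
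\item[(ii)] If \eqref{crit} fails for some $j$, then $\mathcal C$ contains a plant with no bounded trajectory on $[0,\infty)$, whatever the input and the initial state.
\end{itemize}
In case (ii) with $j\ge2$, for any $i<j$ and any $\kappa>0$, the plant can be chosen so that its only nontriangular term is $-\kappa x_{j+1}^{q_j}$ in the $i$th equation.
\end{theorem}

\begin{IEEEproof}
(i) Assumption~\ref{as2} follows from \eqref{growth} and continuity. To check Assumption~\ref{as3}, fix $j$, $K$ and $d$. The function $g_j$ has a constant sign $\sigma_j$. For $s\ge3$, put $w=d\sigma_j(s-1)$. On the set \eqref{box}, one has $s-2\le|x_{j+1}|\le s$, and every other coordinate has absolute value at most $K$. Hence there is a constant $C$, independent of $s$, such that on this set
\begin{align*}
\|\bar F_{j-1}\|&\le C(1+\rho_j(s)),\\
dF_j&\ge C^{-1}(s-2)^{q_j}-C(1+\rho_j(s)).
\end{align*}
Let $s\to\infty$ along a sequence on which $\rho_j(s)/s^{q_j}\to0$. Then \eqref{dom} eventually holds, and Theorem~\ref{th1} applies.

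(ii) In this case there is a constant $C$ with $s^{q_j}\le C(1+\rho_j(s))$ for all $s\ge0$. Take every $g_m\equiv1$, and let every $f_m$ and $\omega_m$ not specified below be zero. If $j=1$, take $\omega_1=1-x_2^{q_1}$, so that $\dot x_1=1$. If $j\ge2$, take
\begin{align*}
\omega_i=1-\kappa x_{j+1}^{q_j},\qquad f_j=-\kappa^{-1}x_{i+1}^{q_i}.
\end{align*}
Since $i+1\le j$, the function $f_j$ depends only on $\bar x_j$. Direct substitution gives $\dot x_i+\kappa\dot x_j=1$ for every input. Both plants satisfy \eqref{growth}, and neither has a bounded trajectory on $[0,\infty)$.
\end{IEEEproof}

\begin{remark}
The failure at linear growth does not depend on the large coefficient $\kappa^{-1}$. The classical nonminimum-phase obstruction already appears for a chain of $n\ge2$ integrators whose first equation is replaced by $\dot x_1=x_2-\kappa x_3+\omega_1(t)$. Let $y_r=0$, and let $\omega_1$ equal $0$ before $T$ and a constant $D$ afterwards. For $t\ge T$, the function $V=x_1+\kappa x_2+\kappa D$ satisfies $\kappa\dot V=V-x_1$. If $V$ is bounded and $|x_1|<\tan c$, then $|V(T)|\le\tan c$. Under causal control $x(T)$ does not depend on $D$, so this fails for large $D$.
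\end{remark}

\begin{remark}
The results concern feasibility. The controller relies on exact, undelayed state measurement and on an unsaturated actuator. Its amplitudes and switching rates are bounded but may be very large. Unmeasured dynamics, output feedback and asymptotic tracking, which several of the cited works treat for more structured plants, are not covered.
\end{remark}

\section{Examples}
\label{sec4}
The two examples below are analytical.

\emph{Example 1:} For an integer $m\ge2$, consider
\begin{align}
\label{ex1}
\dot x_1=x_2+(1+u^2)^{1/(2m)},\qquad \dot x_2=-x_2^m+u,
\end{align}
with $y_r=0$. This plant belongs to $\mathcal C$ with $q_1=q_2=1$, $\rho_1=0$ and $\rho_2(s)=s^{1/m}$. By Theorem~\ref{th2}, the controller achieves Objective~\ref{obj} for every $T$ and $c$.

However, \eqref{ex1} has no equilibrium for any input value. Indeed, $\dot x_2=0$ means $u=x_2^m$, and then
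\begin{align*}
\dot x_1=x_2+(1+x_2^{2m})^{1/(2m)}>0.
\end{align*}
So no controller can make $(x,u)$ converge.

Now take a memoryless feedback that, for $t\ge T$, is independent of time and locally Lipschitz on a simply connected open set $\mathcal D\subset\mathbb R^2$. Barrier laws of the type used in \cite{BR14} have this form when their envelopes are constant after $T$. Suppose that a closed-loop trajectory stays in a compact subset of $\mathcal D$. By the Poincar\'e--Bendixson theorem, there is a periodic orbit in $\mathcal D$. Its interior lies in $\mathcal D$ and must contain an equilibrium, which is impossible. Such laws therefore fail on \eqref{ex1}, however small the exponent $1/m$ is. This is the obstacle (A2).

\emph{Example 2:} With bounded measurable $\omega_i$, let
\begin{align*}
\dot x_1&={\rm e}^{x_1}+x_2+x_3^2u^2+\omega_1(t),\\
\dot x_2&=x_1x_2^4-x_3^3+u^4+\omega_2(t),\\
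\dot x_3&={\rm e}^{x_2x_3}+u^5\sin u+\omega_3(t).
\end{align*}
The couplings are superlinear, the input enters every equation, and the last equation has no fixed control direction. Assumption~\ref{as2} is clear, and Assumption~\ref{as3} is checked on the sets \eqref{box} as follows.
\begin{itemize}
\item For $j=1$, one has $F_1=w+O(1)$.
\item For $j=2$, one has $F_2=-w^3+O(w^2)$ and $F_1=O(w^2)$.
\item For $j=3$, take $w=2\pi N+d\pi/2$ with a large integer $N$. Then $dF_3\ge(w-1)^5\cos1-O(1)$, while $\|\bar F_2\|=O(w^4)$.
\end{itemize}
Theorem~\ref{th1} thus applies, with the same controller as for a chain of three integrators.

\section{Conclusion}
\label{sec5}
Under exact state feedback, global prescribed-time prescribed performance does not require a triangular plant. For vector fields that are locally bounded uniformly in time, the dominance condition suffices, and one model-free relay controller serves all such plants of a given order. For affine strict-feedback systems, all sublinear couplings to later states and to the input are tolerated, whereas linear ones in general are not. It remains open to find the smallest input amplitude compatible with a given coupling, and to extend the result to multivariable plants.

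\end{document}
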